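# When Is the Boundary Temperature a Flat Output of the 2D Heat Equation?

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a rectangle, the heat equation can be steered to zero by multiplying the free temperature of an insulated side by a cut-off in time. We determine the plane domains that admit this operation. Let a bounded Lipschitz domain be insulated on a smooth part $\Sigma$ of its boundary and controlled on the rest $\Gamma$, a finite union of arcs and curves. For $1<s<2$, the temperature on $\Sigma$ of every trajectory of Gevrey order $s$ can be cut off if and only if $\Sigma$ and $\Gamma$ are connected and $\bar z$ extends holomorphically from $\Sigma$ to the domain. This temperature is then a flat output. If the extension has a bounded derivative, we obtain an explicit bounded null control for every $L^2$ initial state. Every smooth Jordan domain, with any control arc, can be approximated by domains of this kind.

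## I. Introduction

Null controllability of the heat equation is known in one dimension by the method of moments [1], and on smooth bounded domains by Carleman estimates [2], [3]. Both methods work through the adjoint system. Direct constructions, with a control on the whole boundary, go back to [4], [5].

The flatness approach [6], [7] expresses the state and the control as series in the time derivatives of a "flat output". Martin, Rosier and Rouchon used it to obtain explicit null controls on rectangles [8] and cylinders [9]; see [10] for motion planning on parallelepipeds. The related problem of describing the outputs that can be tracked is solved in one dimension [11]. In higher dimension, as noted in [12], the known results rely on the product structure of the domain.

The construction of [8] can however be stated without separating variables. On the side opposite the actuator, *the controlled temperature is the free temperature multiplied by a step function $\phi(t)$*. This rule makes sense on any domain, and we ask where it works.

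We consider the system
$$
\theta_t=\Delta\theta\ \text{ in }\Omega,\qquad \partial_\nu\theta=0\ \text{ on }\Sigma, \tag{1}
$$
$$
\partial_\nu\theta=u\ \text{ on }\Gamma:=\partial\Omega\setminus\Sigma. \tag{2}
$$
Here $\Omega\subset\mathbb C$ is a bounded connected Lipschitz domain, and $\Sigma$ is a nonempty open $C^\infty$ part of $\partial\Omega$. The set $\Gamma$ is a nonempty finite union of closed curves and nondegenerate closed arcs. We call $(\Omega,\Sigma)$ a *plate* and set $D:=\Omega\cup\Sigma$.

A *Schwarz function* [13], [14] is a function $S$, continuous on $D$ and holomorphic in $\Omega$, with $S(z)=\bar z$ on $\Sigma$. The answer to our question is the condition

> **(S)** $\Sigma$ and $\Gamma$ are connected, and the plate has a Schwarz function.

Under (S) we parameterize all Gevrey trajectories of order $s\in[1,2)$ by their temperature on $\Sigma$, and identify the temperatures that occur (Section II). Without (S) there is a steady state whose temperature on $\Sigma$ cannot be cut off, however singular the control (Section III).

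When $S'$ is bounded, the rule yields a bounded null control. If $\Omega$ is also simply connected, we find the smooth walls adjacent to $\Sigma$ on which this control always vanishes, as it does on the lateral sides of the rectangle (Section IV). The examples include corrugated plates, quadrature domains, and a dense set of smooth Jordan domains controlled on an arbitrarily short arc (Section V).

To our knowledge the classification is new, as are flatness-based null controls on domains with no separation of variables. The word "flat" always refers here to the temperature on $\Sigma$; we make no claim about other outputs.

Several of our tools are classical. Riemann's formula in the variables $z,\bar z$ is treated in [15], [16], and parabolic versions are due to Hill [17] and Colton [18]. Continuation of boundary data through a Volterra equation is Lewy's idea [19], and is used for Neumann eigenfunctions in [20]. The links between $S$, the Cauchy problem for the Laplacian and quadrature identities are explained in [14].

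We now fix notation. Let $I=[t_1,t_2]$. A smooth function $f$ from $I$ to a Banach space is *Gevrey of order $s$* if $\|f^{(n)}(t)\|\le M\,n!^s/R^n$ for some $M,R>0$ and all $n,t$. Since $(k+n)!\le2^{k+n}k!\,n!$, and $\sum_k C^kk!^s/(2k)!<\infty$ for $s<2$, we have the following rule.

> **(G)** Let $1\le s<2$, and let $A_k$ be linear operators with $\|A_k\|\le C^{k+1}/(2k)!$. Then $\sum_kA_k\partial_t^k$ preserves Gevrey order $s$, with a new constant $M$ proportional to the old one. The series converges normally with all its time derivatives, and two such series compose like power series in $\partial_t$.

A function on $I\times D$ is *of order $s$* if it is Gevrey of order $s$ with values in $C(K)$ for every compact $K\subset D$. A *trajectory* is a real solution $\theta\in C^\infty(I\times D)$ of (1), with no condition near $\Gamma$. It is of order $s$ if $\theta$ and $\nabla\theta$ are. Its *output* is its restriction to $I\times\Sigma$. By Holmgren's theorem, the output on a time interval determines the trajectory on that interval.

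Finally $z=x_1+ix_2$, so $\Delta=4\partial_z\partial_{\bar z}$. Along a smooth boundary arc, $\xi\in\mathbb C$ is the unit tangent and a dot denotes the derivative in arclength. For real $f$,
$$
\partial_\nu f=0\iff \xi f_z\in\mathbb R\iff 2\xi f_z=\dot f. \tag{3}
$$

## II. Plates satisfying (S) are "flat"

Assume (S). Either $\Omega$ is a Jordan domain and $\Sigma$ an arc, or $\Omega$ is a ring and $\Sigma$ one of its boundary curves. In both cases every loop of $D$ can be deformed into $\Sigma$. The preimage $\tilde\Sigma$ of $\Sigma$ in the universal cover $\tilde D$ is therefore connected.

Recall that an open boundary arc on which $S=\bar z$ is analytic. Indeed, let $F$ map the upper half-disc conformally onto a one-sided neighbourhood of one of its points, sending the diameter into the arc. Then $\overline{S(F(\bar\zeta))}$ continues $F$ to the lower half-disc, and $F'\ne0$ on the diameter because $\Omega$ is Lipschitz. In particular $S$ extends holomorphically across $\Sigma$.

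Let $\mathcal A$ be the space of functions continuous on $D$, holomorphic in $\Omega$ and real on $\Sigma$. They extend across $\Sigma$ by reflection. For $y(t,\cdot)\in\mathcal A$ we look for a formal solution
$$
\theta=\sum_{k\ge0}P_k\,\partial_t^ky. \tag{4}
$$
It solves (1), with output $y$, provided that for $f\in\mathcal A$
$$
\begin{aligned}
&\Delta P_0f=0, && P_0f=f,\quad \partial_\nu P_0f=0\ \text{ on }\Sigma,\\
&\Delta P_kf=P_{k-1}f, && P_kf=\partial_\nu P_kf=0\ \text{ on }\Sigma\qquad(k\ge1).
\end{aligned} \tag{5}
$$

To construct the $P_k$, consider the coefficients of the Riemann function,
$$
R_k(z,w;\zeta,\omega):=\frac{(z-\zeta)^k(w-\omega)^k}{4^k\,k!^2},\qquad R_{-1}:=0.
$$
They satisfy $4\partial_z\partial_wR_k=4\partial_\zeta\partial_\omega R_k=R_{k-1}$. Let $N_k$ be the value of $S'(\zeta)\partial_\omega R_k-\partial_\zeta R_k$ at $\omega=S(\zeta)$. Thus $N_0=0$, and for $k\geq1$
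$$
N_k(z,w;\zeta)=\frac{\big[(z-\zeta)(w-S(\zeta))\big]^{k-1}}{4^k\,k!\,(k-1)!}\,\big[w-S(\zeta)-(z-\zeta)S'(\zeta)\big].
$$
Fix $a\in\Sigma$, set $K_0f(z,w):=f(z)$, and define
$$
K_kf(z,w):=\int_a^zN_k(z,w;\zeta)f(\zeta)\,d\zeta\quad(k\ge1),\qquad P_kf(z):=\operatorname{Re}K_kf(z,\bar z)\quad(k\ge0). \tag{6}
$$

When $\zeta$ runs along $\Sigma$, the form $N_k(z,\bar z;\zeta)\,d\zeta$ is a real multiple of $(\bar z-\bar\zeta)d\zeta-(z-\zeta)d\bar\zeta$, which is purely imaginary. Hence for $f\in\mathcal A$ the function $P_kf$ depends neither on $a$ nor on the path of integration.

We have $N_1(z,w;z)=(w-S(z))/4$ and $N_k(z,w;z)=0$ for $k\ge2$. It follows that $4\partial_z\partial_wK_kf=K_{k-1}f$ for $k\ge1$, which gives the equations in (5). To compute the Cauchy data at $z_0\in\Sigma$, take $a=z_0$; then $P_kf=O(|z-z_0|^2)$ for $k\ge1$. For $k=0$ the Cauchy–Riemann equations give $\partial_\nu\operatorname{Re}f=0$ on $\Sigma$. This proves (5).

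The next theorem shows that the formal series converges and produces every Gevrey trajectory.

**Theorem 1.** *Assume (S) and let $s\in[1,2)$. Formula (4) is a bijection from the functions $y$ of order $s$ with $y(t,\cdot)\in\mathcal A$ onto the trajectories of order $s$. Moreover $\theta=y$ on $I\times\Sigma$.*

*Proof.* Fix a lift of $a$. The operators $K_k$ also act on functions that are continuous on $\tilde D$ and holomorphic in its interior.

Measure paths by $\ell:=\int(1+|S'(\zeta)|)\,|d\zeta|$. Call $E\subset\tilde D$ *accessible* if, for some $L$, each $z\in E$ is joined to $a$ by a path $\gamma_z\subset E$ with $\ell\le L$. Every compact set lies in a compact accessible set. We write $\|\cdot\|_E$ for the supremum on $E$, and $C$ for constants depending only on $L$. Since $S(a)=\bar a$, for $\zeta\in\gamma_z$ we have
$$
|z-\zeta|,\quad|\bar z-S(\zeta)|,\quad|S(z)-\bar\zeta|\ \le L. \tag{7}
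$$

*Step 1: convergence.* By (7) and $(2k)!\le4^kk!^2$, the values of $N_k$, $\partial_zN_k$ and $\partial_wN_k$ at $w=\bar z$ are bounded by $C^k(1+|S'(\zeta)|)/(2k)!$. Hence
$$
\|P_kf\|_E+\|\nabla P_kf\|_E\le\frac{C^k}{(2k)!}\,\|f\|_E,\qquad k\ge1. \tag{8}
$$
After reflection across $\Sigma$, a bound of the same form holds for $K_kf$ in a neighbourhood in $\mathbb C^2$ of any point $(z_0,\bar z_0)$ with $z_0\in D$. By (G) and Cauchy's estimates, (4) converges locally uniformly with all its derivatives. By (5), its sum is a trajectory of order $s$ with output $y$. The map is injective, since $y$ is determined by its values on $\Sigma$.

*Step 2: a Volterra equation for the output.* Let $\theta$ be any trajectory of order $s$, and write $\theta^{(k)}=\partial_t^k\theta$. For fixed $t$ and $z$, consider the form in $\zeta$
$$
\eta:=\sum_{k\ge0}\big(R_k\,\theta^{(k)}_\zeta\,d\zeta+\partial_\omega R_k\,\theta^{(k)}\,d\bar\zeta\big),
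$$
where $R_k$ and its derivatives are evaluated at $(z,S(z);\zeta,\bar\zeta)$. The series converges locally uniformly. The differential of its $n$th partial sum telescopes to $\frac14R_n\theta^{(n+1)}d\bar\zeta\wedge d\zeta$, which tends to $0$ locally uniformly. So $\eta$ is closed, and
$$
h(t,z):=\sum_{k\ge0}R_k(z,S(z);a,\bar a)\,\theta^{(k)}(t,a)+2\int_a^z\eta \tag{9}
$$
is well defined and continuous on $I\times\tilde D$. It is holomorphic in $z$, because $\eta$ depends holomorphically on $z$ and the coefficient of $d\bar\zeta$ vanishes at $\zeta=z$.

Integrating along $\gamma_z$, we can write $h=\sum_kH_k\theta^{(k)}$, where by (7)
$$
|H_kf(z)|\le\frac{C^{k+1}}{(2k)!}\Big(\sup_{\gamma_z}|f|+\int_{\gamma_z}|\nabla f|\,|d\zeta|\Big). \tag{10}
$$
By (G), $h$ is of order $s$.

For $z\in\tilde\Sigma$ we integrate along $\tilde\Sigma$. There $d\bar\zeta=S'd\zeta$, and $2\theta^{(k)}_\zeta d\zeta=d\theta^{(k)}$ by (3). Therefore
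$$
2\eta=\sum_{k\ge0}\big(d(R_k\theta^{(k)})+N_k(z,S(z);\zeta)\,\theta^{(k)}d\zeta\big).
$$
Set $V_kf(z):=K_kf(z,S(z))$, so that $V_0$ is the identity. We obtain
$$
\sum_{k\ge0}V_k\,\partial_t^k\theta=h\qquad\text{on }I\times\tilde\Sigma. \tag{11}
$$

*Step 3: inversion.* Parameterize $\gamma_z$ by $\ell'\in[0,\ell]$. Both $|z-\zeta|$ and $|S(z)-S(\zeta)|$ are at most $\ell-\ell'$. Since $(2k-1)!\le4^kk!\,(k-1)!$,
$$
|V_kf(z)|\le\int_0^\ell\frac{(\ell-\ell')^{2k-1}}{(2k-1)!}\,|f(\gamma_z(\ell'))|\,d\ell',\qquad k\ge1.
$$
The right-hand side is the $2k$-fold primitive of $|f|$ along the path, and the same bound holds at each intermediate point of the path.

The two-sided inverse of the formal series $\sum_kV_k\partial_t^k$ is $\sum_nB_n\partial_t^n$, where $B_0$ is the identity and
$$
B_n:=\sum_{j\ge1}\ \sum_{\substack{k_1+\dots+k_j=n\\ k_1,\dots,k_j\ge1}}(-1)^jV_{k_1}\cdots V_{k_j}.
$$
This sum has $2^{n-1}$ terms, each dominated by the $2n$-fold primitive. Hence
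$$
\|B_nf\|_E\le\frac{(2L^2)^n}{(2n)!}\,\|f\|_E. \tag{12}
$$
By (G), the function $y:=\sum_nB_n\partial_t^nh$ is of order $s$ on $I\times\tilde D$, is holomorphic in $z$, and satisfies
$$
\sum_{k\ge0}V_k\,\partial_t^ky=h. \tag{13}
$$

The $V_k$ and $B_n$ also act on continuous functions on $\tilde\Sigma$, with the same bounds. Applying $\sum_nB_n\partial_t^n$ to (11) thus gives $y=\theta$ on $I\times\tilde\Sigma$. In particular $y$ is real on $\tilde\Sigma$ and invariant there under deck transformations. By the identity theorem it is invariant on all of $\tilde D$, so $y(t,\cdot)\in\mathcal A$. The trajectory (4) built from $y$ has the same output as $\theta$, hence equals $\theta$. ∎

## III. No other plate is "flat"

The flat outputs of Theorem 1 can be multiplied by Gevrey functions of time. This is the property used in [8], and it characterizes (S).

**Theorem 2.** *Let $(\Omega,\Sigma)$ be a plate and $s\in(1,2)$. The following are equivalent.*

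*(i) For every trajectory $\theta$ of order $s$ and every real Gevrey function $\phi$ of order $s$ on $I$, some trajectory has output $\phi\,\theta|_\Sigma$.*

*(ii) The plate satisfies (S).*

*If $\Sigma$ and $\Gamma$ are connected, they are also equivalent to:*

*(iii) Some trajectory goes from the constant state $1$ to the state $0$ with an output depending only on time.*

*Proof.* Theorem 1 gives (ii)$\Rightarrow$(i). For (i)$\Rightarrow$(iii), take $\theta=1$ and $\phi$ equal to $1$ near $t_1$ and to $0$ near $t_2$.

*Step 1: (iii) yields a Schwarz function.* Call *steady state* a trajectory $v$ independent of time. Suppose a trajectory $\theta$ goes from $v$ to $0$ with output $\phi(t)v|_\Sigma$. Then $U:=\int_I(\phi v-\theta)\,dt$ is smooth on $D$ and satisfies
$$
\Delta U=v\ \text{ in }\Omega,\qquad U=|\nabla U|=0\ \text{ on }\Sigma. \tag{14}
$$
Under (iii) this applies to $v=1$, and $S:=\bar z-4U_z$ is a Schwarz function.

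It remains to show that (i) forces $\Sigma$ and $\Gamma$ to be connected. Under (i), problem (14) has a solution for every steady state.

*Step 2: every steady state $v$ has a single-valued harmonic conjugate vanishing on $\Sigma$.* With $U$ as in (14), set
$$
G:=(\bar z-S)\,v_z-4U_{zz}.
$$
Then $G_{\bar z}=v_z-v_z=0$, so $G$ is holomorphic in $\Omega$. Differentiating $U_z=0$ and $S=\bar z$ along $\Sigma$ gives $4U_{zz}=-v\bar\xi^2$ and $S'=\bar\xi^2$. The meromorphic function $g:=G/S'$ is therefore smooth up to $\Sigma$ and equal to $v$ there.

By (3), $g'=2v_z$ on $\Sigma$, hence throughout $\Omega$. So $g$ is holomorphic, $\operatorname{Re}g=v$, and $v^*:=\operatorname{Im}g$ vanishes on $\Sigma$.

*Step 3: topology.* Let $H^1_\Gamma$ be the space of functions in $H^1(\Omega)$ with zero trace on $\Gamma$. Let $\beta$ be a smooth closed real $1$-form on $\overline\Omega$ that vanishes near $\Gamma$. We claim that $\beta\in dH^1_\Gamma$.

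Decompose it orthogonally in $L^2$ as
$$
\beta=d\psi+dv+\beta_0,\qquad \psi\in H^1_\Gamma,\quad dv\perp dH^1_\Gamma,\quad \beta_0\perp dH^1(\Omega).
$$
By elliptic regularity, $v$ is a steady state. The form $v^*\beta$ has compact support in $D$ and vanishes on $\Sigma$, so Stokes' theorem gives
$$
\|dv\|^2=\langle\beta,dv\rangle=\int_\Omega\beta\wedge dv^*=0.
$$
Thus $\beta_0=\beta-d\psi$. Let $B$ be a small disc centred at a relative interior point of $\Gamma$. Extended by zero, $\beta_0$ is closed and co-closed in $\Omega\cup B$, hence harmonic there. It vanishes on $B\setminus\overline\Omega$, so $\beta_0=0$. This proves the claim.

If $\Gamma$ were disconnected, there would be a smooth function $\chi$, locally constant near $\Gamma$ but not constant on $\Gamma$. The form $\beta=d\chi$ would contradict the claim. So $\Gamma$ is connected.

If $\Sigma$ were disconnected, it would then meet two different components of $\partial\Omega$. Join them by a thin strip crossing $\Omega$ away from $\Gamma$. Let $\beta$ be the differential of a function that rises from $0$ to $1$ across the strip, extended by zero. Its period on a loop close to one of these components is $\pm1$, which again contradicts the claim. ∎

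## IV. Null controllability

Assume (S), and fix $0<\tau<T$ and $s\in(1,2)$. Let $\phi$ be a nonincreasing Gevrey function of order $s$, equal to $1$ for $t\le\tau$ and to $0$ for $t\ge T$. Let $A$ be the Neumann Laplacian of $\Omega$, and let $\theta^{\rm f}(t):=e^{tA}\theta_0$ be the free evolution of a real $\theta_0\in L^2(\Omega)$. We first estimate its flat output up to $\Gamma$, and then cut it off.

**Lemma 1.** *On every interval $[\varepsilon,T]$ with $\varepsilon>0$, $\theta^{\rm f}$ is a trajectory of order $1$. If $S'$ is bounded, its flat output $y^{\rm f}$ is Gevrey of order $1$ with values in $L^\infty(\Omega)$, with a constant $M$ proportional to $\|\theta_0\|_{L^2}$.*

*Proof.* The semigroup is analytic, so $\theta^{\rm f}$ is Gevrey of order $1$ on $[\varepsilon,T]$ with values in $\operatorname{dom}A^m$ for every $m$. Elliptic regularity up to $\Sigma$ gives the first assertion.

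On a bounded Lipschitz plane domain, $\operatorname{dom}A$ embeds in $C^\alpha(\overline\Omega)$ for some $\alpha\in(0,1)$ [21]. Let $\delta$ be the distance to $\partial\Omega$. The interior gradient estimate for Poisson's equation then gives
$$
|f|+\delta^{1-\alpha}|\nabla f|\le C\|f\|_{\operatorname{dom}A^2}. \tag{15}
$$
Each $z\in D$ can be joined to $a$ by a path on which $\int(1+\delta^{\alpha-1})|d\zeta|$ is bounded independently of $z$. It suffices to leave $a$ and reach $z$ along the axes of interior cones, staying in a fixed compact set in between.

If $S'$ is bounded, the union $E$ of the lifts of these paths is accessible, and it projects onto $D$. By (15), the bracket in (10) is at most $C\|f\|_{\operatorname{dom}A^2}$ on $E$. The second assertion follows from (10), (12) and (G). ∎

**Theorem 3.** *Assume (S). For every $\theta_0\in L^2(\Omega)$, the function*
$$
\theta:=\sum_{k\ge0}P_k\,\partial_t^k(\phi\,y^{\rm f}) \tag{16}
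$$
*solves (1) for $t>0$, equals $\theta^{\rm f}$ for $t\le\tau$, equals $\phi\,\theta^{\rm f}$ on $\Sigma$, and vanishes at time $T$.*

*If $S'$ is bounded, then $\theta\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ is the variational solution of (1)–(2) with initial state $\theta_0$ and control*
$$
u=\partial_\nu\sum_{k\ge1}P_k\big[\partial_t^k(\phi\,y^{\rm f})-\phi\,\partial_t^ky^{\rm f}\big]. \tag{17}
$$
*This control is Gevrey of order $s$ on $[0,T]$ with values in $L^\infty(\Gamma)$, and $\|u\|_{L^\infty}\le C\|\theta_0\|_{L^2}$, where $C$ depends on the plate and on $\phi$.*

*Proof.* The first part follows from Theorem 1 and Lemma 1.

Set $q:=\theta-\phi\theta^{\rm f}$. It vanishes for $t\le\tau$. It equals the sum in (17), because the terms with $k=0$ cancel. By (8) on the set $E$ of Lemma 1, and by (G), $q$ is Gevrey of order $s$ with values in $W^{1,\infty}(\Omega)$. Moreover $\Delta q=q_t+\phi'\theta^{\rm f}$ is bounded.

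On a Lipschitz domain, a bounded vector field with bounded divergence has a normal trace in $L^\infty(\partial\Omega)$. This trace is bounded by the supremum of the field and satisfies Green's formula [22]. Hence $\partial_\nu q$ has the stated regularity and bound. It vanishes on $\Sigma$, and $\theta^{\rm f}$ has zero normal derivative on all of $\partial\Omega$. Green's formula for $\theta=\phi\theta^{\rm f}+q$ now gives the variational form of (1)–(2). ∎

On a smooth plate, the bound on $S'$ is necessary for smooth controls. Indeed, if the trajectory in Theorem 2(iii) is smooth up to $\Gamma$, then so is $S=\bar z-4U_z$. So, on a smooth plate with $\Sigma$ and $\Gamma$ connected, if the rule gives a smooth control for the single state $\theta_0=1$, it gives a bounded control for every initial state, in any time.

In [8] the lateral sides of the rectangle are insulated as well. In our terms, they are parts of $\Gamma$ on which (17) always vanishes. Such walls are rigid.

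**Theorem 4.** *Assume (S), with $\Omega$ simply connected and $S'$ bounded. Let $W\subset\Gamma$ be an open $C^\infty$ arc sharing an endpoint $b$ with $\Sigma$. The control (17) vanishes on $W$ for every $\theta_0$ if and only if one of the following holds.*

*(a) $S(z)=\bar z$ on $W$, so that $\Sigma\cup\{b\}\cup W$ is a single analytic arc.*

*(b) $W$ is a straight segment, and $\overline{S(z)}$ lies on the line carrying $W$ for all $z\in W$.*

When $S$ is holomorphic near $b$, case (b) makes this line an axis of symmetry of the analytic curve carrying $\Sigma$.

*Proof.* Note that $S$ is Lipschitz on $\overline\Omega$.

*Necessity.* Let $\theta_0$ be a real eigenfunction, $A\theta_0=-\lambda\theta_0$. Then $y^{\rm f}=e^{-\lambda t}g$, where $g\in\mathcal A$ equals $\theta_0$ on $\Sigma$. With $\chi:=\phi'e^{-\lambda t}$,
$$
(\partial_t+\lambda)\theta=\sum_{k\ge0}\chi^{(k)}P_kg.
$$
The function $\chi$ is supported in $[\tau,T]$, and $\int\chi<0$. Integrating in time against $1$ and $t$ shows that $P_0g$ and $P_1g$ belong to $H^1(\Omega)$ and have zero normal derivative on $W$. By elliptic regularity they are smooth up to $W$. So is $g$, and $\operatorname{Im}g$ is constant on $W$.

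These properties pass to real linear combinations. The eigenfunctions are total in $H^1(\Omega)$, so their traces on $\Sigma$ span an infinite-dimensional space. We may therefore choose a nonconstant combination $g$ that is real on $W$.

Formula (6) gives
$$
8\,\partial_zP_1f=(\bar z-S)f-\int_a^zfS'\,d\zeta+\overline{\int_a^zf\,d\zeta}. \tag{18}
$$
For the eigenfunction $1$ this reads $4\partial_zP_11=\bar z-S$. Hence $S$ is smooth up to $W$, and by (3) the function $r:=(\bar z-S)\xi$ is real on $W$.

Set $Z:=\partial_zP_1g-\frac14(\bar z-S)g$. By (3) again, $\rho:=Z\xi$ is real on $W$. Differentiating (18) along $W$, where $g$ is real, gives $8\dot Z=-r\dot g\,\bar\xi$. On the other hand $\dot Z=(\dot\rho-i\kappa\rho)\bar\xi$, where $\kappa$ is the curvature. Therefore
$$
\kappa\rho=0,\qquad 8\dot\rho=-r\dot g.
$$
On the open set where $\kappa\ne0$ we get $r\dot g=0$. As $g$ is not constant on any subarc, $r=0$ on that set. Thus $\kappa r\equiv0$.

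If $r\equiv0$ we have (a), and if $\kappa\equiv0$ we have (b). Suppose neither holds. Then some maximal straight piece of $W$ has an endpoint $p\in W$. This point is a limit of points where $\kappa\neq0$, so both $\kappa$ and $r$ vanish to infinite order at $p$. Differentiating $S=\bar z-r\bar\xi$ gives
$$
S'\xi^2=1-\dot r,\qquad S''\xi^3=-\ddot r-2i\kappa(1-\dot r).
$$
Since $\kappa\ddot r\equiv0$, the function $Q:=(S'')^2/(S')^3$ is real on $W$ near $p$. It is holomorphic in $\Omega$ near $p$, and vanishes to infinite order at $p$. Straightening $W$ by a conformal map, which is smooth up to $W$, and reflecting, we obtain $Q\equiv0$. Then $S''\equiv0$. This is impossible, since $S''\xi^3=-2i\kappa$ wherever $\kappa\ne0$.

*Sufficiency of (a).* The arc $\Sigma':=\Sigma\cup\{b\}\cup W$ is analytic, as recalled in Section II. Its complement is a nondegenerate arc, because $\oint_{\partial\Omega}S\,dz=0\ne\oint_{\partial\Omega}\bar z\,dz$. So Theorem 3 applies to $(\Omega,\Sigma')$. The resulting solution has the same output on $\Sigma$ as (16), hence equals (16).

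*Sufficiency of (b).* After a rigid motion, $W\subset\mathbb R$ and $S$ is real on $W$. Then $S$ and $\theta^{\rm f}$ extend across $W$ by reflection, and $S'$ and $\theta^{\rm f}_\zeta$ are real on $W$.

By (15) and Lemma 1, the closed forms integrated in (6) and (9) for the free solution are $O(\delta^{\alpha-1})$. Their primitives are thus Hölder continuous on $\overline\Omega$. It follows that $h$ and $y^{\rm f}=\sum_nB_n\partial_t^nh$ are continuous on $\overline\Omega$, and that we may let the base point $a$ tend to $b$ in (13) and (16).

With $a=b$ and $z\in W$, we integrate along $W$. Then $h$ and the kernels of the $V_k$ are real. Inverting (13) along $W$, as in the proof of Theorem 1, shows that $y^{\rm f}$ is real on $W$. It therefore extends across $W$, and
$$
\Theta(t,z,w):=\sum_{k\ge0}K_k\,\partial_t^k(\phi y^{\rm f})
$$
is holomorphic near $W\times\mathbb C$ and real on $W\times\mathbb R$. Hence $\partial_{x_2}\theta=\operatorname{Re}\big(i(\Theta_z-\Theta_w)\big)=0$ on $W$. ∎

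## V. Examples

**A corrugated rectangle.** For $0\le c<1$ let $F(\zeta):=\zeta+ic\,e^{i\zeta}$. Since $\operatorname{Re}F'>0$ on the closed upper half-plane, $F$ is injective there. For any $d>0$, take $\Omega:=F\big((0,\pi)\times(0,d)\big)$ and let $\Sigma:=F\big((0,\pi)\big)$, an arc of a trochoid. Then
$$
S(F(\zeta))=\overline{F(\bar\zeta)}=\zeta-ic\,e^{-i\zeta},
$$
and $S'$ is bounded. The map $F$ sends each of the lines $\operatorname{Re}\zeta=0,\pi$ into itself, so both lateral sides satisfy Theorem 4(b). Thus (17) is a null control acting only on the top side. For $c=0$ it is the control of [8], up to scaling.

**Smooth Jordan domains.** Condition (S) is unstable, but it holds densely. Part (b) below is an analogue of the density of quadrature domains [23].

**Corollary 1.** *Let $(\Omega,\Sigma)$ be a plate, with $\Omega$ a $C^\infty$ Jordan domain and $\Gamma$ a single arc.*

*(a) If $\partial\Omega$ is real analytic, then (S) fails.*

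*(b) For every $m\ge1$ there are conformal maps $\Phi$, arbitrarily close to the identity in $C^m(\overline\Omega)$, such that $(\Phi(\Omega),\Phi(\Sigma))$ satisfies (S) with $S$ smooth up to the whole boundary.*

*Proof.* (a) By analytic continuation in a collar of $\partial\Omega$, we would have $S=\bar z$ on all of $\partial\Omega$. This would give $0=\oint S\,dz=2i|\Omega|$.

(b) Let $F_0:\mathbb D\to\Omega$ be a Riemann map and $\gamma:=F_0^{-1}(\Gamma)$. For a smooth function $\psi=\sum_{n\in\mathbb Z}\psi_n\zeta^n$ on the circle, supported in $\gamma$, set
$$
F:=\sum_{n\ge0}\psi_n\zeta^n,\qquad G:=-\sum_{n\ge1}\overline{\psi_{-n}}\,\zeta^n.
$$
On the circle $F-\overline G=\psi$, so $G=\overline F$ off $\gamma$.

These functions $F$ are dense among the holomorphic functions with boundary values in $H^{m+1}(\partial\mathbb D)$. Indeed, suppose a continuous functional $F\mapsto\sum_{n\ge0}b_n\psi_n$ annihilates them all. Then $\sum_{n\geq0} b_n\zeta^{-n}$ is holomorphic for $|\zeta|>1$ and has zero distributional boundary values on the interior of $\gamma$. So it vanishes identically.

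If $F$ is close to $F_0$ in $C^m(\overline{\mathbb D})$, it is an embedding. Take $\Phi:=F\circ F_0^{-1}$ and $S:=G\circ F^{-1}$. ∎

**Internal control.** Let $\Omega$ be a $C^\infty$ Jordan domain and $\mathcal O\subset\Omega$ a simply connected open set. Consider $\theta_t=\Delta\theta+f$, with $\partial_\nu\theta=0$ on all of $\partial\Omega$. The rule now singles out quadrature domains.

**Corollary 2.** *The following are equivalent.*

*(a) For every $\theta_0\in L^2(\Omega)$, some smooth $f$ with compact support in $[\tau,T]\times\mathcal O$ gives $\theta(T)=0$ and $\theta=\phi\,\theta^{\rm f}$ on $\partial\Omega$.*

*(b) There is $\mu\in C_c^\infty(\mathcal O)$ such that $\int_\Omega v=\int_{\mathcal O}v\mu$ for every $v$ harmonic near $\overline\Omega$.*

*(c) $\partial\Omega$ has a Schwarz function in $\Omega\setminus K$ for some compact $K\subset\mathcal O$.*

*Proof.* Assume (a) and take $\theta_0=1$. Then $U:=\int_0^T(\phi-\theta)\,dt$ has zero Cauchy data, and $\Delta U=1-\mu$ with $\mu:=-\int_0^Tf\,dt$. Green's formula gives (b).

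Assume (b). The potential $U:=\frac1{2\pi}\log|\cdot|*(1_\Omega-\mu)$ is $C^1$ in the plane and vanishes outside $\Omega$. So $S:=\bar z-4U_z$ gives (c).

Assume (c), and enlarge $K$ to a smooth closed Jordan domain in $\mathcal O$. The ring $(\Omega\setminus K,\partial\Omega)$ satisfies (S). By Theorem 1 it carries a trajectory $\theta^\sharp$ with output $\phi\theta^{\rm f}$, equal to $\theta^{\rm f}$ for $t\le\tau$ and to $0$ for $t\ge T$. Choose $\chi\in C_c^\infty(\mathcal O)$ equal to $1$ near $K$. Then $\theta:=\chi\phi\theta^{\rm f}+(1-\chi)\theta^\sharp$ and $f:=\theta_t-\Delta\theta$ give (a). ∎

For a noncircular ellipse, the Schwarz function has square-root branch points at the foci [13]. The rule therefore works exactly when $\mathcal O$ contains both foci. If $\Omega=p(\mathbb D)$, where $p$ is a polynomial embedding of $\overline{\mathbb D}$, then $S(p(\zeta))=\overline{p(1/\bar\zeta)}$. In that case any disc in $\Omega$ around $p(0)$ suffices, however small.

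**Three dimensions.** Theorem 2 is specific to the plane. Take the truncated cone
$$
\Omega=\{(x',x_3)\in\mathbb R^2\times(0,1):\ |x'|<1+x_3\},
$$
insulated on its bottom face $\Sigma$. Both $\Sigma$ and $\Gamma$ are connected, and the one-dimensional construction gives (iii). Consider the steady state
$$
v:=\frac1{|x-x^+|}+\frac1{|x-x^-|},\qquad x^\pm:=(\tfrac32,0,\pm\tfrac14)\notin\overline\Omega.
$$
By Holmgren's theorem and analytic continuation, a solution of (14) must equal $\frac{x_3}2\int_0^{x_3}v(x',\sigma)\,d\sigma$ off the vertical line through $x^\pm$. This line meets $\Omega$ for $\frac12<x_3<1$, and the function is unbounded near these points. So (i) fails. We do not know which condition replaces (S) in higher dimension.
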